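# Distributed Mirror Descent with Pure Integral Feedback: Convergence of the Entropic Dynamics on Every Connected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time distributed mirror descent with integral feedback couples the agents twice, through a consensus term and through its integral. This work asks whether the consensus term can be deleted when the local costs are merely convex. In Euclidean geometry it cannot, because the network may then oscillate forever. We prove that for the negative entropy it can. On every connected undirected graph, integral feedback alone drives all agents to the global minimizer, provided that the minimizer is unique and has positive entries. The proof rests on a rigidity theorem for the Toda lattice on an arbitrary graph. For smooth local costs with a strongly convex sum, we obtain a polynomial rate. On a ten-agent cycle with one informed agent, the worst-case rate is exactly $t^{-1/2}$.

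## I. Introduction

Mirror descent (MD) [1] takes gradient steps in a dual space and returns to the primal space through a generating function. This function is usually chosen to improve the dependence on dimension or to respect a constraint. Whether the method converges at all is not expected to hinge on it.

Sun and Shahrampour [2] introduced a continuous-time distributed MD algorithm for a strongly convex sum of convex costs. Each agent combines its own gradient, a consensus term, and the time integral of the consensus term. The integral places the equilibrium at the optimum, while the consensus term dissipates disagreement. Their simulation uses the negative entropy on a cycle. For exactly this choice, the conservative part of their dynamics turns out to be the periodic Toda lattice. This suggests a question: *can the nonlinearity of the entropy do the work of the consensus term?*

In this work, we show that it can, on every connected network. With the consensus term deleted, the entropic dynamics converges for all convex differentiable local costs whose sum has a unique positive minimizer (Theorem 5). No local cost needs to be strictly convex, and no genericity condition is placed on the graph, its weights, or the costs. The result covers cases in which the linearized dynamics has undamped modes. Under smoothness and strong convexity the rate is polynomial (Theorem 6), and it cannot be exponential in general (Theorem 7).

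### A. Related Literature

**I) Integral Feedback in Distributed Optimization:** Proportional-integral coupling was developed for gradient flows in, e.g., [6], [7], and brought to MD in [2], [5]. Later work proved local exponential convergence [3] and derived rates from quadratic constraints [4]. These algorithms retain a dissipative consensus term. Our Lyapunov function is the one in [2].

**II) Saddle Flows without Augmentation:** Deleting the consensus term leaves a mirror version of the Arrow–Hurwicz–Uzawa flow [8]. In Euclidean geometry, Holding and Lestas [9] showed that its limiting oscillations solve a linear equation. Koerts et al. [10] characterized convergence of partially damped linear networks by an eigenvector condition. You, Liu and Mallada [11] give an observability certificate for convergence, which can be enforced by augmenting the objective. In zero-sum games with an interior equilibrium, recurrence persists under a change of regularizer [12]. In our problem, by contrast, the geometry alone removes every limiting oscillation.

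**III) Nonlinear Oscillator Networks:** Unique continuation for the Toda chain [13] is known when both lattice variables are prescribed at one site [14]. For networks of anharmonic springs, controllability has been proved when information can be propagated one vertex at a time [15], or when polynomial springs are suitably inequivalent [16]. Neither condition holds on a uniform cycle with one damped vertex. Our argument needs no such condition. It borrows the tau variables of Hirota [17], the idea of rescaling at complex singularities from Kowalevski–Painlevé analysis [18], and the polyhedral description of algebraic sets at infinity [19], [20].

### B. Paper Organization

Section II states the assumptions and the dynamics. Section III proves the rigidity theorem, global convergence, and the polynomial rate. Section IV works out the cycle network, and Section V concludes.

## II. Problem Formulation

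### A. Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | the set $\{1,\dots,n\}$ |
| $[v]_a$ | entry $a$ of the vector $v$ |
| $\exp(v)$ | entrywise exponential |
| $\operatorname{Log} v$ | the vector with entries $\log\lvert [v]_a\rvert$ |
| $A^\dagger$ | pseudo-inverse of $A$ |
| $\mathbb C^*$ | the nonzero complex numbers |

The letters $c$ and $C$ denote positive constants that may change from line to line.

### B. Network Setting

**Assumption 1.** The $n$ agents form a connected undirected graph with positive edge weights $w_{ij}$, neighborhoods $\mathcal N_i$, and Laplacian $\mathcal L$.

Each agent holds a vector in $\mathbb R^d$. We write $M=nd$ and $\mathbf L=\mathcal L\otimes I_d$. The kernel of $\mathbf L$ consists of the consensus vectors $\mathbb 1_n\otimes v$. We will use the discrete maximum principle: for $\theta\in\mathbb R^M$,

$$[\theta]_k=\max_a[\theta]_a\quad\Longrightarrow\quad[\mathbf L\theta]_k\ge0.\tag{1}$$

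### C. Distributed Optimization Problem

The agents minimize $F=\sum_{i=1}^n f_i$ over the open orthant $(0,\infty)^d$.

**Assumption 2.** Each $f_i:(0,\infty)^d\to\mathbb R$ is convex and differentiable.

**Assumption 3.** The function $F$ has exactly one minimizer $x^\star$ in $(0,\infty)^d$.

### D. Distributed Mirror Descent with Pure Integral Feedback

The generating function is the negative entropy $\phi(x)=\sum_k([x]_k\log[x]_k-[x]_k)$. The linear term only shifts the dual variable. The convex conjugate satisfies $\nabla\phi^\star(z)=\exp(z)$. Removing the consensus term from the algorithm of [2] gives

$$\dot z_i=-\nabla f_i(x_i)+\int_0^t\sum_{j\in\mathcal N_i}w_{ij}(x_j-x_i),\qquad x_i=\exp(z_i).\tag{2}$$

Stack the local vectors into $\mathbf x$, $\mathbf z$ and $\nabla f(\mathbf x)$, and put $\mathbf y=\int_0^t\mathbf L\mathbf x$. The point $\mathbf x^\star=\mathbb 1_n\otimes x^\star$, $\mathbf z^\star=\operatorname{Log}\mathbf x^\star$, $\mathbf y^\star=-\nabla f(\mathbf x^\star)$ is an equilibrium. Tildes denote deviations from it. Since $\nabla F(x^\star)=0$, the error $\mathbf e=(\tilde{\mathbf z},\tilde{\mathbf y})$ lies in $\mathbb R^M\times\operatorname{range}\mathbf L$.

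Define the nonnegative convex functions

$$\Phi_i(v)=f_i(x^\star+v)-f_i(x^\star)-\langle\nabla f_i(x^\star),v\rangle,\qquad \Phi(\xi)=\sum_i\Phi_i(\xi_i).$$

Then (2) becomes

$$\dot{\tilde{\mathbf z}}=-\mathbf g-\tilde{\mathbf y},\qquad\dot{\tilde{\mathbf y}}=\mathbf L\tilde{\mathbf x},\qquad\mathbf g=\nabla\Phi(\tilde{\mathbf x}).\tag{3}$$

The right-hand side is continuous, so solutions exist. Our results apply to every solution.

We call (3) with $\mathbf g$ replaced by zero the *Toda flow*. It satisfies

$$\ddot{\mathbf z}=-\mathbf L\exp(\mathbf z),\tag{4}$$

which is the classical periodic Toda lattice when the graph is an unweighted cycle and $d=1$.

## III. Main Results

We first show that the limit set of any solution contains a Toda trajectory whose span avoids the consensus directions. We then prove that such a trajectory must be constant. Convergence and the rate follow from this.

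### A. Limit Set Analysis

Let

$$V(\mathbf e)=\sum_i\big(\phi^\star(z_i)-\phi^\star(z^\star)-\langle x^\star,\tilde z_i\rangle\big)+\tfrac12\tilde{\mathbf y}^\top\mathbf L^\dagger\tilde{\mathbf y}.$$

Since $x^\star$ has positive entries, $V$ is positive definite, has compact sublevel sets, and is comparable to $\|\mathbf e\|^2$ near zero. Along (3),

$$\dot V=-\langle\tilde{\mathbf x},\mathbf g\rangle\le-\Phi(\tilde{\mathbf x}).\tag{5}$$

Hence solutions are bounded and exist for all $t\ge0$. The Toda flow conserves $V$.

**Lemma 1.** *Given Assumptions 1–3, the $\omega$-limit set $\Omega$ of any solution of (3) contains a complete Toda trajectory along which $\tilde{\mathbf x}$ stays in a subspace $E$ with $E\cap\ker\mathbf L=\{0\}$.*

*Proof.* The function $\Phi(\tilde{\mathbf x}(t))$ is integrable by (5) and uniformly continuous, so it tends to zero. On $\Omega$ the function $\Phi$ is therefore at its minimum, and $\mathbf g=0$. Thus $\mathbf g(t)\to0$, and Grönwall's inequality shows that the compact set $\Omega$ is invariant under the Toda flow. By the Krylov–Bogolyubov theorem, $\Omega$ carries an invariant probability measure $\mu$.

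The sets $K_i=\{\Phi_i=0\}$ are convex, and $\tilde x_i\in K_i$ on $\Omega$. Since $\sum_i\Phi_i(v)=F(x^\star+v)-F(x^\star)$, Assumption 3 gives $\bigcap_iK_i=\{0\}$.

Integrating $\dot{\tilde{\mathbf y}}=\mathbf L\tilde{\mathbf x}$ against $\mu$ gives $\mathbf L\int\tilde{\mathbf x}\,d\mu=0$. So the means $\int\tilde x_i\,d\mu$ coincide. Their common value lies in every $K_i$ and is therefore zero.

Let $E_i$ be the span of the values of $\tilde x_i$ on $\operatorname{supp}\mu$. The mean of a compactly supported probability measure lies in the relative interior of the convex hull of its support. Hence $K_i$ contains a neighborhood of zero in $E_i$, which forces $\bigcap_iE_i=\{0\}$. Take $E=E_1\times\dots\times E_n$ and any trajectory in the invariant set $\operatorname{supp}\mu$. ∎

### B. Rigidity of the Toda Flow

We now let time be complex. Put $\mathcal X=(\mathbb C^*)^M\times(\mathbb C^*)^M\times\mathbb C^M$, with scalar coordinates $\tau_a,q_a,p_a$. An *algebraic set* is the common zero set in $\mathcal X$ of a family of polynomials. For $S\subseteq[M]$ and $\beta\in\mathbb R^M$, consider

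$$\dot\tau_a=p_a\tau_a,\qquad\dot q_a=-[\mathbf Lp]_a\,q_a,\qquad\dot p_a=\begin{cases}q_a-\beta_a,&a\in S,\\0,&a\notin S.\end{cases}\tag{6}$$

The Toda flow will correspond to $S=[M]$, $q=\mathbf x$ and $\beta=\mathbf x^\star$. Smaller sets $S$ arise from rescaling. Define

$$u=\operatorname{Log}\tau,\qquad\nu=\log\max\big\{1,\ |p_a|\ (a\in[M]),\ |q_a|^{1/2}\ (a\in S)\big\},\qquad\ell=(u,\operatorname{Log}q,\nu).$$

The next lemma collects two standard facts. The first is a form of the results in [19], [20].

**Lemma 2.** *Let $W\subseteq\mathcal X$ be a nonempty algebraic set.*

*(i) The set $\ell(W)$ is at finite Hausdorff distance from a finite union of polyhedral cones.*

*(ii) Let $T_k$ be invertible diagonal linear maps of $\mathbb C^{3M}$. After passing to a subsequence, there is an algebraic set $W'$ such that every point of $W'$ is the limit of a sequence $T_kQ_k$ with $Q_k\in W$, and every limit point in $\mathcal X$ of such a sequence lies in $W'$.*

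*Proof.* It suffices to treat irreducible $W$.

(i) Identify $W$ with the graph of the map $\psi=[1:p_a^2\ (a\in[M]):q_a\ (a\in S)]$, and take its closure in a product of projective spaces. By Hironaka's theorem [21], this closure is the image of a smooth projective variety $Z$ under a morphism for which the preimage of the complement of $W$ is a normal crossing divisor $B$.

Cover $Z$ by finitely many closed unit coordinate polydiscs, near each of which $B=\{\zeta_1\cdots\zeta_r=0\}$ and $\psi=[\psi_0:\psi_1:\cdots]$ with holomorphic $\psi_j$ having no common zero. The functions $\tau_a$, $q_a$ and $\psi_0$ have zeros and poles only on $B$. Each is therefore a Laurent monomial in $\zeta_1,\dots,\zeta_r$ times a nonvanishing holomorphic function. Also $2\nu=-\log|\psi_0|+O(1)$. On the polydisc minus $B$ we get

$$\ell=\sum_{j\le r}v_j\log(1/|\zeta_j|)+O(1)$$

with fixed vectors $v_j$. The sum ranges over exactly the cone that they generate.

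(ii) The closures of the sets $T_kW$ in $\mathbb P^{3M}$ all have the same dimension and degree. By the theorems of Bishop [22] and Chow [23], any such sequence has a subsequence converging in the Hausdorff metric to a projective algebraic set. Let $W'$ be the intersection of this limit with the open set $\mathcal X$. ∎

For a subspace $E\subseteq\mathbb R^M$, set

$$H_E=\{(\theta,-\mathbf L\theta):\theta\in E\},\qquad\Delta=\operatorname{dist}\big((u,\operatorname{Log}q),H_E\big).$$

Call $(W,S,E,\beta)$ *confined* if $W$ is an algebraic set with the following properties.

- **(C1)** $W$ is invariant under the local complex-time flow of (6), and $p\in E+\mathrm iE$ on $W$.
- **(C2)** $p$ is not identically zero on $W$.
- **(C3)** There is a nonempty open set $U\subseteq(0,\infty)^M$ such that, for each $m\in U$, the function $\langle m,u\rangle$ is bounded above on every subset of $W$ on which $\Delta$ and $\nu$ are bounded.

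By (C1), the flow on $W$ moves $(u,\operatorname{Log}q)$ parallel to $H_E$, so it conserves $\Delta$. We write $W_r=W\cap\{\Delta\le r\}$.

**Lemma 3.** *No confined quadruple exists.*

*Proof.* Suppose otherwise, and choose one that minimizes $|S|+\dim E$. Fix $P_0\in W$ and an index $b$ with $p_b(P_0)\neq0$. The coordinates $p_a$ with $a\notin S$ are conserved. Intersecting $W$ with their level set through $P_0$, we may assume that

$$p_a\text{ is constant on }W\text{ for every }a\notin S.\tag{7}$$

**Step 1: An extremal direction.** Intersect each cone of Lemma 2(i) with $H_E\times\mathbb R$. Since $\nu\ge0$, the resulting cones have finitely many generators of the form $(\theta,-\mathbf L\theta,j)$ with $\theta\in E$ and $j\in\{0,1\}$. Let $\Theta_j$ collect the corresponding vectors $\theta$. For each $\theta\in\Theta_j$, Lemma 2(i) provides points $P_R\in W$ with

$$\ell(P_R)=(\theta,-\mathbf L\theta,j)\log R+O(1),\qquad R\to\infty.\tag{8}$$

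Thus (C3) gives $\langle m,\theta\rangle\le0$ for all $\theta\in\Theta_0$ and $m\in U$.

Hoffman's bound [24] states that, for a polyhedral cone $\Sigma$ and a subspace $H$, we have $\operatorname{dist}(v,\Sigma\cap H)\le C\operatorname{dist}(v,H)$ for all $v\in\Sigma$. Hence on each $W_r$, the vector $\ell$ is within bounded distance of a nonnegative combination of the generators.

If $\Theta_1$ is empty, it follows that $\nu$ is bounded on each $W_r$. Otherwise, shrink $U$ so that a single $\theta\in\Theta_1$ maximizes $\langle m,\cdot\rangle$ over $\Theta_1$ for all $m\in U$. Fix this $\theta$. Then

$$\langle m,u\rangle\le\langle m,\theta\rangle\,\nu+C_{m,r}\quad\text{on }W_r,\qquad m\in U.\tag{9}$$

**Step 2: $\Theta_1$ is nonempty, and $\langle m,\theta\rangle\ge0$ for all $m\in U$.** Let $r=\Delta(P_0)$. If the claim fails, there are $m\in U$ and $\epsilon>0$ with

$$\langle m,u\rangle\le-2\epsilon\nu+O(1)\quad\text{on }W_r.$$

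This follows from (C3) if $\Theta_1$ is empty, and from (9) otherwise. Put $h=\langle m,u\rangle+\epsilon\log|p_b|$, so that $h\le-\epsilon\nu+O(1)$ on $W_r$.

On the closed set $W_r\cap\{h\ge h(P_0)\}$, the function $\nu$ is bounded, and hence $\langle m,u\rangle$ is bounded below. Applying (C3) with one entry of $m$ slightly increased or decreased shows that $u$ is bounded there. Since $\Delta\le r$, so is $\operatorname{Log}q$. This set is therefore compact in $\mathcal X$. So $h$ attains its maximum over $W_r$ on a nonempty compact set $\mathcal K$, on which $p_b\ne0$.

Along a solution through a point of $\mathcal K$, the function $h$ is locally harmonic in $t$ and has an interior maximum. It is thus locally constant, and $\mathcal K$ is invariant. By compactness, solutions in $\mathcal K$ continue along every path in $\mathbb C$. They are entire and bounded, hence constant. This contradicts $\dot\tau_b=p_b\tau_b\neq0$.

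**Step 3: Rescaling.** Define $T_R$ by

$$\tau_a\mapsto R^{-[\theta]_a}\tau_a,\qquad q_a\mapsto R^{[\mathbf L\theta]_a}q_a,\qquad p_a\mapsto p_a/R.$$

It preserves $\Delta$ because $\theta\in E$. By (8), the points $T_RP_R$ stay in a compact subset of $\mathcal X$. Choose a sequence $R\to\infty$ along which $T_RP_R\to P'$ and Lemma 2(ii) applies. Let $W'$ be the limit set, so that $P'\in W'$.

For $a\in S$ we have $\log|q_a|\le2\nu$, so (8) gives $[\mathbf L\theta]_a\ge-2$. Put

$$S'=\{a\in S:[\mathbf L\theta]_a=-2\}.$$

We check that $(W',S',E,0)$ is confined.

If $P(t)$ solves (6), then $T_RP(t/R)$ solves the same equations, except that

$$\dot p_a=R^{-2-[\mathbf L\theta]_a}q_a-R^{-2}\beta_a,\qquad a\in S.$$

These vector fields converge locally uniformly to (6) with data $(S',0)$. Continuous dependence of solutions gives (C1).

If $S'$ contains an index $a$, then $\dot p_a=q_a\ne0$ at $P'$. If $S'$ is empty, then $|q_a(P_R)|^{1/2}=o(R)$ for all $a\in S$, and $\nu(P_R)=\log R+O(1)$ forces $p(P')\neq0$. In both cases (C2) holds.

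Let $\nu'$ be defined like $\nu$, using $S'$. Take $Q=\lim T_RQ_R$ in $W'$ with $\Delta(Q)\le r$. Then $Q_R\in W_{r+1}$ for large $R$, and

$$\limsup\big(\nu(Q_R)-\log R\big)\le\nu'(Q).$$

Subtract $\langle m,\theta\rangle\log R$ from both sides of (9) at $Q_R$. Since $\langle m,\theta\rangle\ge0$, we obtain

$$\langle m,u(Q)\rangle\le\langle m,\theta\rangle\,\nu'(Q)+C_{m,r+1}.$$

This proves (C3).

**Step 4: Descent.** Minimality forces $S'=S$. The set $S$ is nonempty, since otherwise (7) would make $\nu$ constant, contrary to (8) with $j=1$. Hence $\mathbf L\theta$ has an entry equal to $-2$, and $\theta\neq0$.

Because $\langle m,\theta\rangle\ge0$ for a positive vector $m$, a largest entry $[\theta]_k$ is positive. By (1), $[\mathbf L\theta]_k\ge0$, so $k\notin S'=S$. By (7), $p_k$ is constant on $W$, and therefore $p_k=0$ on $W'$.

Let $E'=\{v\in E:[v]_k=0\}$. It is a proper subspace of $E$, since it omits $\theta$. Replacing $E$ by $E'$ preserves (C1) and (C2) for $W'$. It can only increase $\Delta$, so it also preserves (C3). Thus $(W',S,E',0)$ is confined, contradicting minimality. ∎

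**Theorem 4.** *Given Assumption 1, let $\mathbf z:\mathbb R\to\mathbb R^M$ be a bounded solution of (4), let $\mathbf x=\exp(\mathbf z)$, and let $\mathbf x^\star$ be any consensus vector. If $\mathbf x(t)-\mathbf x^\star$ stays in a subspace $E$ with $E\cap\ker\mathbf L=\{0\}$, then $\mathbf x\equiv\mathbf x^\star$.*

*Proof.* Since $\mathbf L$ is injective on $E$, there is a linear map $G:\mathbb R^M\to E$ with $G\mathbf Lv=v$ for all $v\in E$. Put $s=-G\mathbf z$. Then

$$\ddot s=G\mathbf L(\mathbf x-\mathbf x^\star)=\mathbf x-\mathbf x^\star.$$

The function $\mathbf z+\mathbf Ls$ is bounded and has zero second derivative, so it is constant. Therefore $(\tau,q,p)=(\exp(s),\mathbf x,\dot s)$ solves (6) with $S=[M]$ and $\beta=\mathbf x^\star$.

Let $W$ be the set of points of $\mathcal X$ whose local solution of this system keeps $p$ in $E+\mathrm iE$. It is the zero set of the linear forms in $p$ that define this subspace, together with all their iterated derivatives along (6). So $W$ is algebraic, satisfies (C1), and contains the above trajectory.

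Consider a subset of $W$ on which $\Delta$ and $\nu$ are bounded. There the entries of $\operatorname{Log}q$ are bounded above. Their sum is bounded, because the entries of any vector in $\operatorname{range}\mathbf L$ sum to zero. Hence $\operatorname{Log}q$ is bounded, and injectivity of $\mathbf L$ on $E$ shows that $u$ is bounded. Thus (C3) holds.

By Lemma 3, (C2) must fail. So $\dot s\equiv0$, and $\mathbf x-\mathbf x^\star=\ddot s\equiv0$. ∎

For $d=1$, Theorem 4 says that no weighted average of the $x_i$ is constant along a nonconstant bounded Toda trajectory. In particular, no vertex can stay at rest, however symmetric the graph is.

### C. Global Asymptotic Convergence

**Theorem 5.** *Given Assumptions 1–3, every solution of (2) satisfies $\mathbf e(t)\to0$. In particular, $x_i(t)\to x^\star$ for all $i\in[n]$.*

*Proof.* By Theorem 4, the trajectory given by Lemma 1 has $\tilde{\mathbf z}\equiv0$, and hence $\tilde{\mathbf y}=-\dot{\tilde{\mathbf z}}\equiv0$. So $0\in\Omega$. Since $V$ is nonincreasing, $V(\mathbf e(t))\to0$. ∎

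Uniqueness of the minimizer cannot be omitted: if all $f_i$ vanish, then $V$ is conserved.

### D. Polynomial Convergence Rate

**Theorem 6.** *In addition to Assumptions 1–3, suppose that near $x^\star$ each $\nabla f_i$ is Lipschitz and $F$ is strongly convex. Then there is $\alpha>0$, independent of the starting point, such that every solution satisfies $\|\mathbf e(t)\|=O(t^{-\alpha})$.*

*Proof.* Near zero, smoothness and $\Phi\ge0$ give $\|\nabla\Phi\|^2\le C\Phi$. Let $\bar\xi$ be the projection of a small vector $\xi$ onto $\ker\mathbf L$. Strong convexity and smoothness give

$$c\|\bar\xi\|^2\le\Phi(\bar\xi)\le C\big(\Phi(\xi)+\|\xi-\bar\xi\|^2\big).$$

Hence there is a constant $A$ such that, for small $\xi$,

$$\|\xi\|\le A\big(\|\mathbf L\xi\|+\sqrt{\Phi(\xi)}\big).\tag{10}$$

**Step 1: A quantitative form of Theorem 4.** Let $\hat{\mathbf x}(\sigma)$ be the value of $\tilde{\mathbf x}$ at time $\sigma$ along the Toda flow started at $\mathbf e$. Define

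$$\Gamma(\mathbf e)=\int_0^1\hat{\mathbf x}\hat{\mathbf x}^\top d\sigma,\qquad\rho(\mathbf e)=\max_{\|\eta\|\le1}\big(\|\Gamma\eta\|-A\|\mathbf L\Gamma\eta\|\big).$$

By analyticity in $\sigma$, the range of $\Gamma$ is the span of the whole trajectory $\hat{\mathbf x}$. For $\mathbf e\neq0$, Theorem 4 shows that this span contains a nonzero consensus vector, so $\rho(\mathbf e)>0$.

The function $\rho$ is a continuous semialgebraic function of the analytic map $\Gamma$, and is therefore subanalytic. By the Łojasiewicz inequality [25, Theorem 6.4], a nonnegative continuous subanalytic function on a closed ball that vanishes only at the center dominates a multiple of a power of the distance to the center. Thus, for some $k>0$,

$$\rho(\mathbf e)\ge c\|\mathbf e\|^k\quad\text{for }\|\mathbf e\|\le1.\tag{11}$$

**Step 2: Dissipation over a window.** By Theorem 5, we may work at times when $\mathbf e$ is small. Take a window $[t-T,t+T]$ of such times with $T\ge2$, and let $D$ be the decrease of $V$ over it. By (5), $\int\Phi(\tilde{\mathbf x})\le D$ and $\int\|\mathbf g\|^2\le CD$ on the window.

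Fix a smooth function $\chi:\mathbb R\to[0,\frac14]$ supported in $(-1,1)$ and equal to $\frac14$ on $[0,\frac12]$. Start $\hat{\mathbf x}$ at $\mathbf e(t)$, and let $\eta$ attain the maximum in $\rho(\mathbf e(t))$. Put

$$\chi_0(\sigma)=\frac{\chi(\sigma/T)}T,\qquad\chi_1(\sigma)=\frac{\langle\eta,\hat{\mathbf x}(\sigma)\rangle}T\mathbf 1_{[0,1]}(\sigma),\qquad b_j=\int\chi_j(\sigma)\,\tilde{\mathbf x}(t+\sigma)\,d\sigma.$$

Since $\mathbf e(t)$ is small, $|\chi_1|\le1/(4T)$. Both $\chi_0$ and $\chi_0+\chi_1$ therefore take values in $[0,1]$ and have integral at most one. Jensen's inequality and $\Phi(0)=0$ give $\Phi(b_0)\le D$ and $\Phi(b_0+b_1)\le D$.

Integrating by parts twice, using (3),

$$\mathbf Lb_0=\int\big(\dot\chi_0\,\mathbf g-\ddot\chi_0\,\tilde{\mathbf z}\big)\,d\sigma=O\big(\sqrt D+T^{-2}\big).$$

Applying (10) to $b_0$ and to $b_0+b_1$ now yields

$$\|b_1\|-A\|\mathbf Lb_1\|\le C\big(\sqrt D+T^{-2}\big).$$

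By Grönwall's inequality, $\|\tilde{\mathbf x}(t+\sigma)-\hat{\mathbf x}(\sigma)\|\le C\sqrt D$ on $[0,1]$. So $\|Tb_1-\Gamma\eta\|\le C\sqrt D$, and

$$\rho(\mathbf e(t))\le C\big(T\sqrt D+T^{-1}\big).\tag{12}$$

**Step 3: Choice of the window.** For large $t$, take $T=t^{1/5}$. The interval $[t/2,t]$ contains at least $ct/T$ disjoint windows, so one of them has $D\le CT/t$. At its center $t'$, (11) and (12) give $\|\mathbf e(t')\|^k\le Ct^{-1/5}$. Since $V$ is nonincreasing, the claim follows with $\alpha=1/(5k)$. ∎

## IV. Example: The Cycle Network

We compare generating functions on the network used in [2], and then determine the exact rate for the entropy. Take the unweighted cycle on $n\ge3$ agents, labeled by $j\in\mathbb Z/n\mathbb Z$. Let $d=1$ and

$$f_0(x)=\tfrac12(x-1)^2,\qquad f_j=0\quad(j\neq0).\tag{13}$$

Then $x^\star=1$ and $\dot V=-\tilde x_0^2$. The eigenvectors of $\mathcal L$ are $\cos\kappa j$ and $\sin\kappa j$ for $\kappa\in\frac{2\pi}n\mathbb Z$, with eigenvalue $\lambda=2-2\cos\kappa$.

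### A. Other Generating Functions

For $\phi(x)=\frac12x^2$ and $\kappa=2\pi/n$, pure integral feedback has the periodic solution

$$x_j(t)=1+\epsilon\sin(\kappa j)\cos(\sqrt\lambda\,t).$$

Nonlinearity alone does not help. If $\phi$ is symmetric about $x^\star$, the errors that are odd under $j\mapsto-j$ form an invariant subspace. On it $\tilde x_0=0$, so $V$ is conserved.

The Euclidean flow also fails on the least-squares problem simulated in [2], where $n=10$, $d=100$ and each local Hessian has rank 15. A double eigenvalue of $\mathcal L$ gives a 200-dimensional space of modes. Escaping all local damping imposes only 150 linear conditions, so undamped modes exist for every draw of the data. Theorem 5 applies to that problem whenever its minimizer is positive.

### B. Exact Rate for the Entropy

**Theorem 7.** *For the costs (13), some solution of (2) satisfies $\|\mathbf e(t)\|\ge ct^{-1/2}$ for all $t\ge1$. If $n$ is not divisible by 6, every solution satisfies $\|\mathbf e(t)\|=O(t^{-1/2})$.*

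*Proof.* **Lower bound.** Let $b$ be the even part of $\mathbf e$ under $j\mapsto-j$. The linearization of (3) preserves parity. On the even subspace it is Hurwitz, by LaSalle's principle, because no even eigenvector of $\mathcal L$ vanishes at $j=0$. In a suitable Euclidean norm, for small $V$ and $b\neq0$,

$$\tfrac d{dt}|b|\le-c|b|+CV.$$

We also have $\dot V\ge-C|b|^2$, since $\tilde z_0$ depends only on $b$. Put $K=2C/c$. Where $|b|=KV>0$ and $V$ is small,

$$\tfrac d{dt}(|b|-KV)\le-CV+CK^3V^2<0.$$

Start from $z_j=\epsilon\sin(2\pi j/n)$ with small $\epsilon>0$, so that $b(0)=0$. Then $|b|\le KV$ for all time. Hence $\dot V\ge-CK^2V^2$, which gives $V\ge c/t$ for $t\ge1$.

**Upper bound.** We first note that $\lambda>0$ and $4\lambda$ cannot both be eigenvalues of $\mathcal L$. Otherwise, since $\mathcal L$ is an integer matrix with spectrum in $[0,4]$, all conjugates of the algebraic integer $\lambda$ would lie in $(0,1]$. Their product is a positive integer, so $\lambda=1$. This requires $6\mid n$.

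It suffices to show that $\int_0^1\tilde x_0^2\,dt\ge c\|\mathbf e(0)\|^4$ for all small initial errors. Indeed, this gives $V(t+1)\le V(t)-cV(t)^2$ for large $t$, and so $V=O(1/t)$.

Suppose instead that there are initial errors $\mathbf e_k$ with norms $r_k\to0$ and $\|\tilde x_0\|_{L^2[0,1]}=o(r_k^2)$. By Grönwall's inequality, the Toda flow from $\mathbf e_k$ also has $\|\hat x_0\|_{L^2[0,1]}=o(r_k^2)$. Expand

$$\hat x_0=J_1(\mathbf e)+J_2(\mathbf e)+O(\|\mathbf e\|^3)$$

in $L^2[0,1]$, with $J_1$ linear and $J_2$ quadratic. Along a subsequence, $\mathbf e_k/r_k$ converges to a unit vector $v$. Then $J_1(v)=0$, and $J_2(v)=-\lim J_1(\mathbf e_k/r_k^2)$ lies in the finite-dimensional range of $J_1$. Functions in that range contain only frequencies whose squares are eigenvalues of $\mathcal L$.

Let $\zeta$ be the solution of $\ddot\zeta=-\mathcal L\zeta$ determined by $v$. Since $\zeta_0=J_1(v)=0$, it is a nonzero combination of the modes $\sin(\kappa j)e^{\pm\mathrm i\omega t}$ with $0<\kappa<\pi$ and $\omega=\sqrt\lambda$. Let $\gamma\sin(\kappa j)e^{\mathrm i\omega t}$, with $\gamma\ne0$, be its term of highest frequency.

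The second-order part $X$ of $\hat{\mathbf x}$ satisfies

$$\tfrac{d^2}{dt^2}\big(X-\tfrac12\zeta^2\big)=-\mathcal LX,$$

with the square taken entrywise. Since $4\lambda$ is not an eigenvalue, the coefficient of $e^{2\mathrm i\omega t}$ in $X$ is the unique vector $Y$ with

$$[(4\lambda I-\mathcal L)Y]_j=\lambda\gamma^2(1-\cos2\kappa j).$$

The vector $\cos2\kappa j$ has eigenvalue $\lambda(4-\lambda)$. Therefore

$$[Y]_0=\gamma^2\Big(\frac14-\frac1\lambda\Big),$$

which is nonzero because $\lambda<4$. So $J_2(v)=[X]_0$ contains the frequency $2\omega$, which no function in the range of $J_1$ contains. This is a contradiction. ∎

## V. Conclusion

We showed that entropic distributed mirror descent does not need its consensus term in order to converge. Integral feedback alone suffices on every connected undirected network, for all convex differentiable costs with a unique positive global minimizer. The reason is that every nonconstant bounded Toda trajectory spans a consensus direction, and some local cost must detect that direction. The consensus term still matters for speed: it gives local exponential convergence [3], whereas without it the rate can be exactly $t^{-1/2}$.

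The exponent in Theorem 6 is not explicit, and its dependence on the graph remains to be determined. Minimizers on the boundary of the orthant and discretizations of (2) are also left open.

## References

[1] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[2] Y. Sun and S. Shahrampour, "Distributed mirror descent with integral feedback: Asymptotic convergence analysis of continuous-time dynamics," arXiv:2009.06747, 2020.

[3] Y. Sun and S. Shahrampour, "Linear convergence of distributed mirror descent with integral feedback for strongly convex problems," arXiv:2011.12233, 2020.

[4] Y. Sun, M. Fazlyab, and S. Shahrampour, "On centralized and distributed mirror descent: Convergence analysis using quadratic constraints," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[5] Y. Yu and B. Açıkmeşe, "RLC circuits-based distributed mirror descent method," *IEEE Control Syst. Lett.*, vol. 4, 2020.

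[6] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[7] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

[8] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford Univ. Press, 1958.

[9] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics, Part I," arXiv:1707.07349, 2017.

[10] F. Koerts, M. Bürger, A. van der Schaft, and C. De Persis, "Stability analysis of networked systems containing damped and undamped nodes," arXiv:1603.03477, 2016.

[11] P. You, Y. Liu, and E. Mallada, "A function-centric analysis of saddle flow dynamics: Stability and algorithm design," arXiv:2409.05290, 2024.

[12] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, "Cycles in adversarial regularized learning," arXiv:1709.02738, 2017.

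[13] M. Toda, "Vibration of a chain with nonlinear interaction," *J. Phys. Soc. Japan*, vol. 22, 1967.

[14] H. Krüger and G. Teschl, "Unique continuation for discrete nonlinear wave equations," *Proc. Amer. Math. Soc.*, vol. 140, 2012.

[15] N. Cuneo, J.-P. Eckmann, M. Hairer, and L. Rey-Bellet, "Non-equilibrium steady states for networks of oscillators," arXiv:1712.09413, 2017.

[16] N. Cuneo and J.-P. Eckmann, "Controlling general polynomial networks," *Commun. Math. Phys.*, vol. 328, 2014.

[17] R. Hirota, *The Direct Method in Soliton Theory*. Cambridge Univ. Press, 2004.

[18] M. Adler and P. van Moerbeke, "Kowalewski's asymptotic method, Kac–Moody Lie algebras and regularization," *Commun. Math. Phys.*, vol. 83, 1982.

[19] G. M. Bergman, "The logarithmic limit-set of an algebraic variety," *Trans. Amer. Math. Soc.*, vol. 157, 1971.

[20] R. Bieri and J. R. J. Groves, "The geometry of the set of characters induced by valuations," *J. Reine Angew. Math.*, vol. 347, 1984.

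[21] H. Hironaka, "Resolution of singularities of an algebraic variety over a field of characteristic zero," *Ann. of Math.*, vol. 79, 1964.

[22] E. Bishop, "Conditions for the analyticity of certain sets," *Michigan Math. J.*, vol. 11, 1964.

[23] W.-L. Chow, "On compact complex analytic varieties," *Amer. J. Math.*, vol. 71, 1949.

[24] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[25] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.
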